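\documentclass{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathscr{B}}
\newcommand{\Lg}{\mathscr{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[A Short Convergence Proof for the TBDA]{A Short Convergence Proof for the Triple-Bregman Balanced Primal-Dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The triple-Bregman balanced primal-dual algorithm (TBDA) of Yu and He solves bilinearly coupled saddle point problems by a dual prediction, a primal step and a dual correction. Its convergence theorem assumes a lower bound on a seven-term expression in the iterates. In this paper, we give a short proof of that theorem. The primal step and the dual correction together form a single Bregman proximal step for an extrapolated gap function, and the seven-term expression bounds the optimal value of this step from below. The resulting inequality yields descent, the optimality of cluster points, the convergence of the iterates and the ergodic $O(1/N)$ rate. For Euclidean kernels, one completed square replaces the original three-case analysis and enlarges the range of step sizes. Boundedness of the iterates rests on a level-set property of the kernels that the original proof uses tacitly, and an example shows that it cannot be omitted.
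\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study the convex-concave saddle point problem
\begin{equation}\label{sdp}
\min_{x\in\X}\max_{y\in\Y}\ \Lg(x,y):=f(x)+\langle Ax,y\rangle-g(y).
\end{equation}
Here $A\in\R^{m\times n}$, and $f$ and $g$ are proper closed convex functions on closed convex sets $\X\subseteq\R^n$ and $\Y\subseteq\R^m$, respectively.

A standard solver for \eqref{sdp} is the primal-dual hybrid gradient (PDHG) method \cite{CP11}, whose Bregman version is analyzed in \cite{CP16}. He and Yuan \cite{HY12} recognized the PDHG method as a proximal point method in a metric that couples $x$ and $y$, and Lu and Yang \cite{LY23} used this fact to prove its ergodic rate in a few lines. When the dual subproblem is cheap, one can afford to solve it twice per iteration, as in the symmetric primal-dual algorithm (SPIDA) of He, Wang and Yu \cite{HWY22}. Yu and He \cite{YH25} then added an extrapolation step and gave each of the three subproblems its own Bregman kernel. They named the resulting method the triple-Bregman balanced primal-dual algorithm (TBDA).

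The main theorem of Yu and He \cite[Theorem 3.2]{YH25} establishes global convergence under condition \eqref{cond} below, and theirs is the only proof that we know. It combines four variational inequalities, regroups the bilinear terms around a saddle point, and converts the gradient terms into Bregman distances; see (3.19)--(3.28) there and the three displays that follow. Since the outcome concerns saddle points only, the proof then returns to the optimality conditions of the subproblems in order to identify the cluster points.

In this paper, we replace that computation by an observation: the new primal-dual pair is \emph{one} Bregman proximal step for a convex function $F_k$ built from values of $\Lg$. The usual proximal inequality therefore applies at every comparison point, and \eqref{cond} serves only to bound the optimal value of the step from below. No gradient or subgradient has to be manipulated beyond two classical lemmas. Descent follows by evaluating the inequality at a saddle point, and the optimality of cluster points follows by passing to the limit in it. We also recover the ergodic rate \cite[Theorem 3.4]{YH25} and improve the step sizes of \cite[Remark 3.3]{YH25}. The variants for strongly convex objectives in \cite[Section 4]{YH25} are not treated.

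The algorithm, condition \eqref{cond} and the Lyapunov function are due to \cite{YH25}, and we finish with the same classical argument of centering the Lyapunov function at a cluster point. The idea of judging a prediction by the optimal value of the subsequent proximal subproblem goes back to Nemirovski's prox-method \cite{Nem04}. One-step inequalities at arbitrary comparison points are also well established; see \cite{CP16,DY26} and, for the SPIDA, \cite[Lemma 3.2]{HWY22}. Our contribution is the choice of $F_k$, which absorbs the extrapolation, and the short proof that results.

Two hypotheses are used in \cite{YH25} without being stated. The boundedness assertion needs bounded sublevel sets of the Bregman distance, and the ergodic rate needs the left-hand side of \eqref{cond} to be nonnegative. We state both and show that the respective assertions are false without them. The assertion on cluster points needs nothing beyond \eqref{cond}.

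The rest of the paper has four sections. Section \ref{sec:pre} fixes the notation and proves the two classical lemmas. Section \ref{sec:tbda} recalls the TBDA and contains the convergence analysis. Section \ref{sec:ex} gives the two counterexamples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We extend $f$ and $g$ by $+\infty$ outside $\X$ and $\Y$, and put $\Omega:=\dom f\times\dom g$. A point $\hat z=(\hat x,\hat y)\in\Omega$ is a saddle point of \eqref{sdp} if the convex functions
\begin{equation}\label{gap}
\cP(x):=\Lg(x,\hat y)-\Lg(\hat x,\hat y),\qquad \cD(y):=\Lg(\hat x,\hat y)-\Lg(\hat x,y)
\end{equation}
are nonnegative. Their sum $\cG(x,y):=\cP(x)+\cD(y)$ is the primal-dual gap.

Following \cite[Section 2]{YH25}, a \emph{kernel} is a real-valued, strictly convex, differentiable function $h$ on a Euclidean space. Its Bregman distance is
\[
\B_h(a,b):=h(a)-h(b)-\langle\nabla h(b),a-b\rangle .
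\]
A differentiable convex function has a continuous gradient, so $\B_h$ is continuous. It is positive for $a\ne b$ by strict convexity. The next two lemmas are due to Chen and Teboulle \cite{CT93} and to Solodov and Svaiter \cite{SS00}, respectively. The second is immediate for strongly convex kernels.

\begin{lemma}\label{lem:prox}
Let $F$ be proper and convex, and let $b$ minimize $\Phi:=F+\B_h(\cdot,a)$. Then $\Phi(w)\ge\Phi(b)+\B_h(w,b)$ for all $w$.
\end{lemma}

\begin{proof}
The function $\Psi:=\Phi-\B_h(\cdot,b)$ is convex, being $F$ plus an affine function. With $w_t:=b+t(w-b)$ and $t\downarrow0$, we get
\[
\Psi(w)-\Psi(b)\ge\frac{\Psi(w_t)-\Psi(b)}{t}\ge-\frac{\B_h(w_t,b)}{t}\to0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:seq}
If $a^k\to a$, and $\B_h(a^k,b^k)\to0$ or $\B_h(b^k,a^k)\to0$, then $b^k\to a$.
\end{lemma}

\begin{proof}
For $c$ on a segment $[p,q]$, the monotonicity of $\nabla h$ gives
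\[
\B_h(p,q)-\B_h(p,c)-\B_h(c,q)=\langle\nabla h(c)-\nabla h(q),p-c\rangle\ge0.
\]
Suppose that $\|b^k-a^k\|\ge\varepsilon>0$ along a subsequence, and take $c^k\in[a^k,b^k]$ at distance $\varepsilon$ from $a^k$. Along a further subsequence, $c^k\to c\ne a$. Then $\B_h(a^k,b^k)\ge\B_h(a^k,c^k)\to\B_h(a,c)>0$ and $\B_h(b^k,a^k)\ge\B_h(c^k,a^k)\to\B_h(c,a)>0$, a contradiction.
\end{proof}

\section{The Triple-Bregman Balanced Primal-Dual Algorithm}\label{sec:tbda}

We recall the algorithm, rewrite it as a proximal step, and then prove its convergence.

\subsection{Algorithmic framework}

Fix kernels $\phi,\psi,\varphi$, parameters $\gamma,\mu,\tau>0$ and $\sigma\ge0$, and a point $(x^0,y^0)\in\X\times\Y$. Throughout, we consider a sequence generated by the TBDA \cite[Algorithm 1]{YH25}:
\begin{align}
\tilde y^{k+1}&=\argmin_{y\in\Y}\big\{g(y)-\langle Ax^k,y\rangle+\gamma\B_\phi(y,y^k)\big\},\label{a}\\
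x^{k+1}&=\argmin_{x\in\X}\big\{f(x)+\langle Ax,\tilde y^{k+1}\rangle+\mu\B_\psi(x,x^k)\big\},\label{b}\\
\bar x^{k+1}&=(1+\sigma)x^{k+1}-\sigma x^k,\label{c}\\
y^{k+1}&=\argmin_{y\in\Y}\big\{g(y)-\langle A\bar x^{k+1},y\rangle+\tau\B_\varphi(y,y^k)\big\}.\label{d}
\end{align}
The convergence condition \cite[(3.29)]{YH25} asks for constants $c_1,c_2,c_3>0$ such that, for all $k$,
\begin{equation}\label{cond}
\Gamma_k\ge c_1\B_\psi(x^{k+1},x^k)+c_2\B_\phi(y^{k+1},\tilde y^{k+1})+c_3\B_\phi(\tilde y^{k+1},y^k),
\end{equation}
where
\begin{equation}\label{Gamma}
\begin{aligned}
\Gamma_k:={}&\mu\B_\psi(x^{k+1},x^k)+\tau\B_\varphi(y^{k+1},y^k)\\
&+\sigma\mu\big[\B_\psi(x^{k+1},x^k)+\B_\psi(x^k,x^{k+1})\big]\\
&+\gamma\big[\B_\phi(\tilde y^{k+1},y^k)+\B_\phi(y^{k+1},\tilde y^{k+1})-\B_\phi(y^{k+1},y^k)\big]\\
&-(1+\sigma)\langle A(x^{k+1}-x^k),y^{k+1}-\tilde y^{k+1}\rangle .
\end{aligned}
\end{equation}

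We may assume that $f(x^0)<\infty$. Indeed, Theorem \ref{thm:main} can otherwise be applied from $k=1$ on. The bound in Theorem \ref{thm:rate} is then infinite unless $\sigma=0$, in which case $f(x^0)$ cancels from the argument.

\subsection{Understanding the TBDA as one proximal step}

Write $z^k:=(x^k,y^k)$ and $h(u,v):=\mu\psi(u)+\tau\varphi(v)$. For $w=(u,v)\in\Omega$, define the extrapolated gap function
\begin{equation}\label{F}
F_k(w):=\Lg(u,\tilde y^{k+1})-(1+\sigma)\Lg(x^{k+1},v)+\sigma\Lg(x^k,v).
\end{equation}
Up to a constant, $F_k(w)$ equals $f(u)+\langle Au,\tilde y^{k+1}\rangle+g(v)-\langle A\bar x^{k+1},v\rangle$. Hence $F_k$ is convex, and \eqref{b} and \eqref{d} together say that
\begin{equation}\label{one}
z^{k+1}=\argmin_{w\in\Omega}\big\{F_k(w)+\B_h(w,z^k)\big\}.
\end{equation}
The dependence of $F_k$ on $x^{k+1}$ is harmless, since \eqref{one} is used only for the analysis.

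\subsection{Convergence analysis}

Both theorems below follow from one inequality.

\begin{lemma}\label{lem:key}
For all $k\ge0$ and $w\in\Omega$,
\begin{equation}\label{key}
\B_h(w,z^{k+1})+\Gamma_k\le\B_h(w,z^k)+F_k(w).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:prox}, it suffices to show that the optimal value in \eqref{one} is at least $\Gamma_k$. Write $z=(x,y)$, $z^+=(x^+,y^+)$ and $\tilde y$ for $z^k$, $z^{k+1}$ and $\tilde y^{k+1}$. Since
\[
\Lg(x^+,y^+)=\Lg(x^+,\tilde y)+\Lg(x,y^+)-\Lg(x,\tilde y)+\langle A(x^+-x),y^+-\tilde y\rangle,
\]
the optimal value is
\begin{align*}
\B_h(z^+,z)+F_k(z^+)={}&\B_h(z^+,z)\\
&+\sigma\big[\Lg(x,\tilde y)-\Lg(x^+,\tilde y)\big]\\
&+\big[\Lg(x,\tilde y)-\Lg(x,y^+)\big]\\
&-(1+\sigma)\langle A(x^+-x),y^+-\tilde y\rangle .
\end{align*}
Compare this with \eqref{Gamma} line by line. The first and last lines agree. The second line is at least its counterpart by Lemma \ref{lem:prox} for \eqref{b} at the point $x$. So is the third, by Lemma \ref{lem:prox} for \eqref{a} at the point $y^+$.
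\end{proof}

At a saddle point $\hat z$, definitions \eqref{gap} and \eqref{F} give $F_k(\hat z)=-\cD(\tilde y^{k+1})-(1+\sigma)\cP(x^{k+1})+\sigma\cP(x^k)$. Thus \eqref{key} with $w=\hat z$ reads
\begin{equation}\label{descent}
E_{k+1}+\cG(x^{k+1},\tilde y^{k+1})+\Gamma_k\le E_k,\qquad E_k:=\B_h(\hat z,z^k)+\sigma\cP(x^k).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that \eqref{sdp} has a saddle point $\hat z$ and that \eqref{cond} holds.
\begin{enumerate}
\item[\rm(i)] Every cluster point of $\{z^k\}$ is a saddle point and is the limit of the whole sequence.
\item[\rm(ii)] If $\B_h(\hat z,\cdot)$ has bounded sublevel sets in $\X\times\Y$, then $\{z^k\}$ is bounded, and hence converges to a saddle point.
\end{enumerate}
\end{theorem}

\begin{proof}
All terms in \eqref{descent} are nonnegative. Therefore $E_k$ converges, $\Gamma_k\to0$ and $\cP(x^k)\to0$. It follows that
\begin{equation}\label{fejer}
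\B_h(\hat z,z^k)\ \text{has a finite limit for every saddle point }\hat z,
\end{equation}
which gives the boundedness in (ii).

Now let $z^k\to z^*=(x^*,y^*)$ along a subsequence, and take all limits in this paragraph along it. The three distances in \eqref{cond} tend to zero, so Lemma \ref{lem:seq} gives in turn $x^{k+1}\to x^*$, $\tilde y^{k+1}\to y^*$ and $y^{k+1}\to y^*$. Fix $w=(u,v)\in\Omega$. The two Bregman distances in \eqref{key} have the same limit, and the part of $F_k(w)$ involving $\sigma$ vanishes in the limit, because
\[
\Lg(x^k,v)-\Lg(x^{k+1},v)=\cP(x^k)-\cP(x^{k+1})+\langle A(x^k-x^{k+1}),v-\hat y\rangle\to0.
\]
Since $f$ and $g$ are closed, \eqref{key} yields
\begin{equation}\label{limit}
0\le\limsup\big[\Lg(u,\tilde y^{k+1})-\Lg(x^{k+1},v)\big]\le\Lg(u,y^*)-\Lg(x^*,v).
\end{equation}
Hence $z^*\in\Omega$, and the choices $u=x^*$ and $v=y^*$, made separately, show that $z^*$ is a saddle point.

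Finally, $\B_h(z^*,z^k)$ converges by \eqref{fejer}, and it tends to zero along the subsequence. So its limit is zero, and $z^k\to z^*$ by Lemma \ref{lem:seq}.
\end{proof}

The hypothesis in (ii) is one of the classical axioms for a Bregman function \cite{CL81}. It holds, for instance, if $\psi$ and $\varphi$ are strongly convex, or if $\X$ and $\Y$ are bounded. In \cite{YH25} it enters where the boundedness of $\{z^k\}$ is inferred from $E_k\le E_0$; see also Example \ref{ex:unbounded}.

\begin{remark}\label{rem:steps}
Let all three kernels be $\frac12\|\cdot\|^2$, and put $\theta:=\tau/\gamma$, $d:=x^{k+1}-x^k$, $p:=y^{k+1}-\tilde y^{k+1}$ and $q:=\tilde y^{k+1}-y^k$. Completing the square in $q$ gives
\begin{align*}
2\Gamma_k&=\mu(1+2\sigma)\|d\|^2-2(1+\sigma)\langle Ad,p\rangle+\gamma\|p\|^2+\gamma\|q\|^2+(\tau-\gamma)\|p+q\|^2\\
&=\mu(1+2\sigma)\|d\|^2-2(1+\sigma)\langle Ad,p\rangle+\gamma\big(2-\tfrac1\theta\big)\|p\|^2+\tau\big\|q+\big(1-\tfrac1\theta\big)p\big\|^2.
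\end{align*}
This quadratic form in $(d,p,q)$ is positive definite exactly when
\begin{equation}\label{steps}
\mu\gamma\Big(2-\frac1\theta\Big)>\frac{(1+\sigma)^2}{1+2\sigma}\,\|A^\top A\|.
\end{equation}
Thus \eqref{steps} implies \eqref{cond}. The three conditions of \cite[Remark 3.3]{YH25} are \eqref{steps} with $2-1/\theta$ replaced by $2\theta-1$ on $(\frac12,1)$, by $(\theta+1)/2$ on $[1,2)$, and by $\frac32$ on $[2,\infty)$. These are two chords of the increasing, strictly concave function $2-1/\theta$ and its value at $2$. So \eqref{steps} covers all three cases, and it is strictly weaker for $A\neq0$ and $\theta\notin\{1,2\}$. For $\sigma=0$ and $\theta\to\infty$, the threshold for $\mu\gamma$ tends to $\frac12\|A^\top A\|$ instead of $\frac23\|A^\top A\|$.
\end{remark}

\begin{theorem}\label{thm:rate}
Let $(\hat x,\hat y)$ be a saddle point of \eqref{sdp}, and suppose that $\Gamma_k\ge0$ for all $k$, as is the case under \eqref{cond}. For $N\ge1$, put $\mathbf{x}^N:=\frac1{N+\sigma}\big(\sigma x^N+\sum_{k=1}^Nx^k\big)$ and $\mathbf{y}^N:=\frac1N\sum_{k=1}^N\tilde y^k$. Then
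\[
\cG(\mathbf{x}^N,\mathbf{y}^N)\le\frac1N\Big(\mu\B_\psi(\hat x,x^0)+\tau\B_\varphi(\hat y,y^0)+\sigma\cP(x^0)\Big).
\]
\end{theorem}

\begin{proof}
Sum \eqref{descent} over $0\le k<N$, and use $E_N\ge\sigma\cP(x^N)$ and Jensen's inequality:
\[
E_0\ge\sigma\cP(x^N)+\sum_{k=1}^N\cG(x^k,\tilde y^k)\ge(N+\sigma)\cP(\mathbf{x}^N)+N\cD(\mathbf{y}^N)\ge N\cG(\mathbf{x}^N,\mathbf{y}^N).\qedhere
\]
\end{proof}

\begin{remark}
One may also allow kernels with smaller convex domains, differentiable in the interiors, provided that the iterates lie in these interiors and $h(\hat z)<\infty$. Then \eqref{key} holds for $w\in\Omega\cap\dom h$, so Theorem \ref{thm:rate} and the boundedness argument are unchanged. Theorem \ref{thm:main}(i) holds for every cluster point $z^*$ in the interiors: the right-hand side of \eqref{limit} is convex in $w$, zero at $z^*$ and nonnegative near $z^*$, hence nonnegative on $\Omega$. We make no claim about cluster points on the boundary, where the limit argument of \cite{YH25} is unavailable as well.
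\end{remark}

\section{Two Counterexamples}\label{sec:ex}

In this section, we show that the two hypotheses made explicit above cannot be removed.

\begin{example}[Unbounded iterates under \eqref{cond}]\label{ex:unbounded}
Write $x=(s,t)$, and take
\[
\X=[1,\infty)\times\R,\quad \Y=\R,\quad f(s,t)=\frac{t^2}{s},\quad g=0,\quad A=0.
\]
Every feasible point with $t=0$ is a saddle point. Choose $\psi(s,t)=\frac12e^{-2s}+t^2$, $\phi(y)=\varphi(y)=\frac12y^2$, $\gamma=\mu=\tau=1$ and any $\sigma\ge0$, and start from $x^0=(2,2)$ and $y^0=0$. All dual iterates are zero, so \eqref{cond} holds with $c_1=c_2=c_3=1$.

The point $x^{k+1}=(s_{k+1},t_{k+1})$ minimizes over $\X$ the function
\[
\frac{t^2}{s}+\frac12e^{-2s}+se^{-2s_k}+(t-t_k)^2,
\]
which is strictly convex and coercive there. Its $s$-derivative is negative for $s<s_k$. Hence $s_{k+1}\ge s_k\ge2$, and the constraint is inactive. With $\delta_k:=t_{k+1}/s_{k+1}$, stationarity reads
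\[
t_k-t_{k+1}=\delta_k,\qquad \delta_k^2=e^{-2s_k}-e^{-2s_{k+1}},
\]
so $|\delta_k|<e^{-s_k}$. If $s_j\ge j+2$ for all $j\le k$, then $t_{k+1}>2-\sum_{j\ge2}e^{-j}>1$, and therefore $s_{k+1}=t_{k+1}/\delta_k>e^{s_k}\ge k+3$. By induction, $s_k\to\infty$. Thus the boundedness assertion of \cite[Theorem 3.2]{YH25} fails if the kernels are only assumed to be strictly convex and differentiable.
\end{example}

\begin{example}[No ergodic rate without a condition on $\Gamma_k$]
Take $\X=\Y=\R$, $f(x)=\frac12x^2$, $g=0$ and $A=3$, so that the saddle point is $(0,0)$ and $\cG(x,y)=\frac12x^2$. With Euclidean kernels, $\gamma=\mu=\tau=1$ and $\sigma=0$, the TBDA becomes
\[
\tilde y^{k+1}=y^k+3x^k,\qquad x^{k+1}=\tfrac12(x^k-3\tilde y^{k+1}),\qquad y^{k+1}=y^k+3x^{k+1}.
\]
From $z^0=(3,8)$ we get $z^k=(-8)^kz^0$. Hence $\mathbf{x}^N=\frac8{3N}\big((-8)^N-1\big)$ and $\cG(\mathbf{x}^N,\mathbf{y}^N)\to\infty$.
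\end{example}

\section{Conclusions}\label{sec:con}

We have shown that each iteration of the TBDA is a Bregman proximal step for the function \eqref{F}, with optimal value at least $\Gamma_k$. This explains the convergence condition of Yu and He, and it reduces their convergence theorem and ergodic rate to the single inequality \eqref{key}. For Euclidean kernels, \eqref{steps} is the exact range in which $\Gamma_k$ is positive definite. We do not claim that it is the largest range in which the algorithm converges.

\end{document}
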